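\documentclass[11pt]{article}
\usepackage[left=1in,top=1in,right=1in,bottom=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\BR}{BR}

\allowdisplaybreaks

\begin{document}
\title{When Does Fictitious Play Find a Safe Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a safe equilibrium each player $i$ is malicious with probability $\epsilon_i$ and rational otherwise. The scalable algorithm proposed for computing one is a variant of fictitious play, and it came with no convergence guarantee. We prove a convergence theorem for fictitious play under a condition that we call shared indifference. The theorem contains the classical results for two-player zero-sum games, two-player weighted potential games, and $2\times m$ games without payoff ties, and the condition is preserved when a malicious type is added. Suppose that player 1 is rational and plays games of these kinds, in any combination, against opponents who do not interact with each other. We deduce that for any probabilities of malice, the algorithm converges to safe equilibrium after a generic, arbitrarily small perturbation of player 1's payoffs. With player 1 rational, it also converges in almost every two-player extensive-form game with common payoffs. For common-payoff strategic-form games we determine exactly which parameters give convergence in almost every game. With two players, some $\epsilon_i$ must be 0 or 1. With more players, every $\epsilon_i$ must be 0. For all other parameters there is an open set of games in which the algorithm, from its standard initialization, stays bounded away from every safe equilibrium.
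\end{abstract}

\section{Introduction}
\label{se:intro}
An agent that shares a road, a network, or a task with others has to decide how far to trust them. Nash equilibrium trusts them to pursue their stated goals, while a maximin strategy does not trust them at all. Ganzfried~\cite{G22} introduced \emph{safe equilibrium} to cover the ground in between. Each player $i$ best responds with probability $1-\epsilon_i$, and with probability $\epsilon_i$ plays to harm another player. He proved that safe equilibria exist and that finding one is PPAD-hard when all $\epsilon_i<1$. His exact algorithms are practical only for small games, so the use of the concept at scale rests on his approximation algorithm. This is a version of fictitious play~\cite{Brown} in which each player has a rational type and a malicious type. It was evaluated experimentally, and no conditions were given under which it finds a safe equilibrium.

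The classical theory does not settle even the simplest case. Suppose that two players have the same payoff function, and that player 1 is rational but suspects player 2 of being a saboteur. If $\epsilon_2=0$, the algorithm converges by the theorem of Monderer and Shapley~\cite{MS}, because the common payoff increases. If $\epsilon_2=1$, it converges by the theorem of Robinson~\cite{Robinson}, because the duality gap shrinks. For $0<\epsilon_2<1$ neither argument applies, since the two types of player 2 push the payoff in opposite directions.

We show that these two theorems are cases of a single one. A two-player game has \emph{shared indifference} if, whenever player 2 has several best responses, player 1 does not care which is played. (We may first add to player 1's payoff a term that depends only on player 2's action.) The condition does not ask whether the players' interests are aligned or opposed. We prove that in every such game fictitious play drives player 1's regret to zero, and that it approaches equilibrium under a further condition which holds generically (Theorem~\ref{th:main} and Proposition~\ref{pr:generic}). This yields Robinson's theorem and the two-player Monderer--Shapley theorem in full. It also yields the theorems of Miyasawa~\cite{Miyasawa} and Berger~\cite{Berger05} for $2\times2$ and $2\times m$ games without payoff ties.

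Shared indifference is preserved when several opponents are combined, and a malicious type always has it. This gives convergence to safe equilibrium when player 1 is rational, which is the setting Ganzfried recommends in practice. After a generic perturbation of player 1's payoffs, the algorithm converges against any number of noninteracting opponents whose games with player 1 have shared indifference (Theorem~\ref{th:star}). It also converges in almost every two-player common-payoff game on any game tree, with chance and imperfect information allowed (Theorem~\ref{th:tree}). For an arbitrary two-player game we prove a tight asymptotic bound on the worst-case payoff of player 1's iterates, and in almost every such game we obtain convergence once $\epsilon_2$ is close enough to 1 (Theorem~\ref{th:all}). These results hold for every initialization and every way of breaking ties.

We then show where convergence ends (Theorem~\ref{th:dichotomy}). If two players with common payoffs each have both types with positive probability, the algorithm fails on an open set of games. With three or more players, it is enough for one of them to be malicious with positive probability, however small. Together with the positive results, this classifies all parameter values for common-payoff games.

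The closest earlier work is by Sela~\cite{Sela}, who studied fictitious play with one player facing many. We use his device of merging the opponents into a single player. His convergence results concern bilateral games that are all zero-sum, all potential, or all $2\times2$. Ewerhart and Valkanova~\cite{EV} treat zero-sum networks and networks of potential games. Safe equilibrium forces us to mix these kinds, and to our knowledge no earlier convergence theorem covers the mixture with arbitrarily many actions. Other results, such as those for alternating updates in ordinal potential games~\cite{Berger07} and for two-action games without expected utility~\cite{LMZ}, are not implied by ours. The first example of cycling is due to Shapley~\cite{Shapley}. With common payoffs, the rational and malicious types form two teams in a zero-sum game, and computing equilibria of general two-team games was recently shown to be PPAD-hard~\cite{APSY,BCCH}. Our negative result concerns one algorithm, but needs no complexity assumption.

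Several ingredients of our proofs are known. We pass to continuous time as in~\cite{Harris,BHS,HS}. The first identity in Lemma~\ref{le:identities} extends the exponential decay of the duality gap in zero-sum games~\cite{Harris,HS}, and is related to the conservation laws for learning in zero-sum and coordination games~\cite{Hofbauer96,BP}. Lyapunov functions that combine an objective with a gap term appear in the analysis of averaged subgradient methods~\cite{Rusz}. Shared indifference resembles the transference of indifference that Marx and Swinkels~\cite{MSw} use to study weak dominance. Our genericity argument for trees follows the tradition of~\cite{KW,BZ}.

\section{Safe Equilibrium and Fictitious Play}
\label{se:se}
Consider a strategic-form game with players $1,\ldots,n$, finite pure strategy sets $S_i$, mixed strategy sets $\Sigma_i$, and utilities $u_i$. It has \emph{common payoffs} if all the $u_i$ are equal. We state Ganzfried's two definitions together. If $n=2$, let $\bar u_i$ be the utility of the player other than $i$. If $n\geq3$, let $\bar u_i=u_1$ for all $i$, and require $\epsilon_1=0$.

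\begin{definition}[\cite{G22}]
\label{de:se}
Let $\epsilon\in[0,1]^n$. A profile $\sigma$ is an \emph{$\epsilon$-safe equilibrium} if each $\sigma_i$ can be written as $(1-\epsilon_i)\rho_i+\epsilon_i\tau_i$ with
$$\rho_i\in\argmax_{\xi\in\Sigma_i}u_i(\xi,\sigma_{-i}),\qquad \tau_i\in\argmin_{\xi\in\Sigma_i}\bar u_i(\xi,\sigma_{-i}).$$
\end{definition}

We call $\rho_i$ the strategy of the \emph{rational type} of player $i$, which has weight $1-\epsilon_i$. We call $\tau_i$ the strategy of the \emph{malicious type}, which has weight $\epsilon_i$. Types of weight zero affect nobody, and we omit them throughout. Algorithm~\ref{al:fp} combines the two approximation algorithms of~\cite{G22}. In the standard initialization all strategies are uniform.

\begin{algorithm}[ht]
\caption{Fictitious play for $\epsilon$-safe equilibrium~\cite{G22}}
\label{al:fp}
\textbf{Inputs}: A game, parameters $\epsilon$, and strategies $\rho^0_i,\tau^0_i\in\Sigma_i$. Write $\sigma^t_i=(1-\epsilon_i)\rho^t_i+\epsilon_i\tau^t_i$.
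\begin{algorithmic}
\For{$t=1,2,\ldots$ and each player $i$}
\State choose $\rho'_i\in\argmax_{\xi\in\Sigma_i}u_i(\xi,\sigma^{t-1}_{-i})$ and $\tau'_i\in\argmin_{\xi\in\Sigma_i}\bar u_i(\xi,\sigma^{t-1}_{-i})$
\State $\rho^t_i=(t\rho^{t-1}_i+\rho'_i)/(t+1)$ and $\tau^t_i=(t\tau^{t-1}_i+\tau'_i)/(t+1)$
\EndFor
\end{algorithmic}
\end{algorithm}

As in~\cite{G22}, the errors at time $t$ are
$$\delta^\rho_i=\max_{\xi}u_i(\xi,\sigma^t_{-i})-u_i(\rho^t_i,\sigma^t_{-i}),\qquad
\delta^\tau_i=\bar u_i(\tau^t_i,\sigma^t_{-i})-\min_{\xi}\bar u_i(\xi,\sigma^t_{-i}).$$
We say that the algorithm \emph{converges} in a game if the errors of all types tend to zero, for every initialization and every choice of responses. By continuity, every limit point of $\sigma^t$ is then an $\epsilon$-safe equilibrium. ``Almost every'' refers to Lebesgue measure on payoffs.

\section{Shared Indifference}
\label{se:shared}
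In this section we study ordinary fictitious play between two players. We allow the strategy sets to be polytopes $X$ and $Y$, so that one player can stand for several agents. The utilities $U_1,U_2:X\times Y\to\mathbb R$ are affine in each argument. The best response sets $\BR_1(y)$ and $\BR_2(x)$ are faces of $X$ and $Y$. The \emph{carrier} of a strategy is the smallest face containing it. The regrets at $z=(x,y)$ are
$$r_1(z)=\max_{x'\in X}U_1(x',y)-U_1(z),\qquad r_2(z)=\max_{y'\in Y}U_2(x,y')-U_2(z).$$
A run of \emph{fictitious play} is a sequence $z^t=(x^t,y^t)$ with $z^t=(tz^{t-1}+b^t)/(t+1)$, where $b^t$ belongs to $\BR_1(y^{t-1})\times\BR_2(x^{t-1})$.

\begin{definition}
\label{de:shared}
The game has \emph{shared indifference} if there is an affine function $c$ on $Y$ such that, for each $x\in X$, the function
$$\Phi(x,y)=U_1(x,y)+c(y)$$
takes the same value at all $y\in\BR_2(x)$. We denote this value by $\phi(x)$.
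\end{definition}

Player 1 has the same best responses and regret under $\Phi$ as under $U_1$. For each vertex $q$ of $Y$, the function $\phi$ equals $\Phi(\cdot,q)$ on the polytope $\{x:q\in\BR_2(x)\}$. These polytopes cover $X$, so $\phi$ is piecewise affine and Lipschitz. It need not be convex or concave.

\begin{proposition}
\label{pr:classes}
The following games have shared indifference.
\begin{enumerate}
\item[(a)] Games with $U_2(x,y)=\lambda U_1(x,y)+f(x)+g(y)$, where $\lambda\neq0$ and $f,g$ are affine. Here we can take $\phi-\Phi=r_2/\lambda$.
\item[(b)] Strategic-form games in which player 1 has two pure strategies and the columns of player 2's payoff matrix are distinct.
\item[(c)] Games with $Y=\prod_jY_j$, $U_1=\sum_jp_jU_{1j}(x,y_j)$, and $U_2=\sum_jU_{2j}(x,y_j)$, where $p_j>0$ and each game $(U_{1j},U_{2j})$ has shared indifference. Here we can take $\Phi=\sum_jp_j\Phi_j$ and $\phi=\sum_jp_j\phi_j$.
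\end{enumerate}
\end{proposition}
\begin{proof}
For (a), take $c=g/\lambda$, so that $\Phi=(U_2-f)/\lambda$.

For (b), identify $X$ with $[0,1]$. Column $j$ is a best response on a closed interval $I_j$, which may be a point or empty. The intervals of positive length cover $[0,1]$, and their interiors are disjoint because the columns are distinct. Let $\phi$ be a continuous function that has the slope of $U_1(\cdot,j)$ on each such $I_j$. Then $\phi-U_1(\cdot,j)$ is constant on every nonempty $I_j$. Let $c(j)$ be this constant, put $c(j)=0$ if $I_j$ is empty, and extend $c$ linearly.

For (c), note that $\BR_2(x)$ is the product of the best response sets in the component games.
\end{proof}

The games in (a) are the \emph{weighted potential games} when $\lambda>0$, and we call them \emph{strategically zero-sum} when $\lambda<0$. Part (c) allows both signs to occur together.

\begin{definition}
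A profile $(x,y)$ is \emph{stationary} if $y\in\BR_2(x)$ and $U_1(\cdot,y)$ is constant on the carrier of $x$. We then call $x$ a \emph{stationary strategy} and $\Phi(x,y)$ a \emph{stationary value}.
\end{definition}

Every Nash equilibrium is stationary. A game with shared indifference has only finitely many stationary values. Indeed, if the stationary profiles $(x,y)$ and $(x',y')$ have the same carriers, then
$$\Phi(x,y)=\Phi(x',y)=\Phi(x',y').$$
The first equality holds because $x'$ lies in the carrier of $x$. The second holds because $y$ lies in the carrier of $y'$, which is contained in $\BR_2(x')$.

A \emph{complete path} is a Lipschitz curve $w=(x,y):\mathbb R\to X\times Y$ such that $b=w+\dot w$ lies in $\BR_1(y)\times\BR_2(x)$ at almost every time. We write $b=(b_1,b_2)$. Since $w$ is bounded,
\begin{equation}
\label{eq:average}
w(s)=\int_{-\infty}^se^{s'-s}\,b(s')\,ds'.
\end{equation}
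We interpolate a run by setting $z(s)=b^t+te^{-s}(z^{t-1}-b^t)$ for $\log t\leq s\leq\log(t+1)$. Then $z(\log(t+1))=z^t$, and $z+\dot z=b^t$ on this interval. The next lemma is standard~\cite{BHS,HS} and does not need shared indifference.

\begin{lemma}
\label{le:limit}
If $s_k\to\infty$, then a subsequence of the curves $z(s_k+\cdot)$ converges uniformly on bounded intervals to a complete path. In particular, every limit point of $z^t$ equals $w(0)$ for such a \emph{limit path} $w$.
\end{lemma}
\begin{proof}
The curves are bounded and have a common Lipschitz constant, so a subsequence converges to a Lipschitz curve $w$. Fix a time $s$ at which $w$ is differentiable, and fix $\gamma>0$. The pairs of responses to $w(s)$ that are within $\gamma$ of optimal form a closed convex set. For small $h>0$ and large $k$, this set contains every response used during $[s_k+s,s_k+s+h]$. It therefore contains their time average, and the limit $\frac1h\int_s^{s+h}(w+\dot w)$ of these averages. Now let $h\to0$ and then $\gamma\to0$.
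\end{proof}

The next lemma is the main step. Player 2's moves may raise or lower $\Phi$. But on a complete path their net effect is exactly equal to the effect of player 1's moves, which is never negative. Put $\psi(y)=\max_{x\in X}\Phi(x,y)$, so that $r_1=\psi-\Phi$.

\begin{lemma}
\label{le:identities}
Suppose the game has shared indifference. Along every complete path,
$$\phi(x)=\psi(y)\ \mbox{ at all times},\qquad \frac{d}{ds}\Phi(x,y)=2r_1(x,y)\ \mbox{ at almost all times}.$$
If $\Phi$ equals a constant $v$ on an interval $I$ of positive length, then $r_1=0$ on $I$, and $(x(s),b_2(s))$ is stationary with value $v$ for almost every $s\in I$.
\end{lemma}
\begin{proof}
Two Lipschitz functions of time have the same derivative at almost every point where they agree. Apply this to $\phi(x(s))$ and $\Phi(x(s),q)$ for each vertex $q$ of $Y$. At almost every time, every vertex $q$ of $\BR_2(x)$ satisfies
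$$\dot\phi=\Phi(b_1,q)-\Phi(x,q)=\Phi(b_1,q)-\phi.$$
The response $b_2$ is a convex combination of these vertices. Averaging, and arguing in the same way for $\psi$ with the vertices of $\BR_1(y)$, we obtain
\begin{equation}
\label{eq:envelope}
\dot\phi=\Phi(b_1,b_2)-\phi,\qquad \dot\psi=\Phi(b_1,b_2)-\psi.
\end{equation}
Thus $\psi-\phi$ is a constant multiple of $e^{-s}$. It is bounded as $s\to-\infty$, so it is zero. Consequently
$$\dot\Phi=\big[\Phi(b_1,y)-\Phi\big]+\big[\Phi(x,b_2)-\Phi\big]=\psi+\phi-2\Phi=2r_1.$$

Suppose $\Phi=v$ on $I$. Then $r_1=0$ on $I$ by continuity. Let $s$ be an interior point of $I$ at which the path is differentiable and $b_2(s)\in\BR_2(x(s))$. Let $p$ be any point of the carrier of $x(s)$. For $s'>s$, equation~\eqref{eq:average} writes $x(s')$ as a convex combination with positive weight on $x(s)$, so $p$ is also in the carrier of $x(s')$. Since $r_1=0$, we get $\Phi(p,y(s'))=v$ for all $s'\geq s$ in $I$. Differentiating from the right at $s$ gives $\Phi(p,b_2(s))=\Phi(p,y(s))=v$. So $(x(s),b_2(s))$ is stationary with value $v$.
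\end{proof}

\begin{theorem}
\label{th:main}
In a game with shared indifference, every run of fictitious play has the following properties.
\begin{enumerate}
\item[(a)] $\Phi(z^t)$ converges, $r_1(z^t)\to0$, and $\phi(x^t)-\Phi(z^t)\to0$.
\item[(b)] If there are finitely many stationary strategies, then $x^t$ converges and $r_2(z^t)\to0$.
\item[(c)] If $y\in\BR_2(x')$ whenever $(x,y)$ and $(x',y')$ are stationary with the same value, then $r_2(z^t)\to0$.
\end{enumerate}
In cases (b) and (c), every limit point of the run is a Nash equilibrium.
\end{theorem}
\begin{proof}
Suppose that $\Phi(z(s))$ does not converge. Choose $v'<v$ strictly between its lower and upper limits, with $v$ not a stationary value. There are intervals $[s_k,s'_k]$ with $s_k\to\infty$ on which $\Phi$ starts at $v$, stays at most $v$, and ends at $v'$. Since $\Phi(z(s))$ is Lipschitz, their lengths are at least some $h>0$. Lemma~\ref{le:limit} gives a complete path with $\Phi=v$ at time 0 and $\Phi\leq v$ on $[0,h]$. By Lemma~\ref{le:identities}, $\Phi$ is nondecreasing on this path, so it is constant on $[0,h]$. The same lemma then shows that $v$ is a stationary value, which is a contradiction.

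So $\Phi(z(s))$ has a limit $v$, and $\Phi=v$ throughout every limit path. By Lemma~\ref{le:identities}, every limit path has $r_1=0$ and $\phi=\psi=\Phi$. These equalities therefore hold at every limit point of the run, which proves (a). Also, on every limit path $(x(s),b_2(s))$ is stationary with value $v$ for almost every $s$.

Under the hypothesis of (b), the continuous curve $x(s)$ lies in a finite set and so is constant. Under the hypothesis of (c), we have $b_2(s)\in\BR_2(x(s'))$ for all $s,s'$ outside a null set, and we may let $s'\to0$. In both cases $b_2(s)\in\BR_2(x(0))$ for almost every $s$. Equation~\eqref{eq:average} gives $y(0)\in\BR_2(x(0))$, so $r_2$ vanishes at every limit point. Finally, in case (b) the sequence $x^t$ has finitely many limit points and its steps tend to zero, so it converges.
\end{proof}

\begin{proposition}
\label{pr:generic}
Suppose $(U_1,U_2)$ has shared indifference. For every vector $\theta$ outside a finite union of affine hyperplanes, the game $(U_1+\theta\cdot x,\,U_2)$ has shared indifference and finitely many stationary strategies.
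\end{proposition}
\begin{proof}
The perturbation adds $\theta\cdot x$ to $\Phi$ and to $\phi$, and so preserves shared indifference. For faces $F$ of $X$ and $G$ of $Y$, the set $C(F,G)=\{x\in F:G\subseteq\BR_2(x)\}$ does not depend on $\theta$. In each such set with more than one point, fix distinct points $p,p'$, and exclude the hyperplane
$$\phi(p)+\theta\cdot p=\phi(p')+\theta\cdot p'.$$
Let $(x,y)$ be stationary in the perturbed game, with carriers $F$ and $G$. Then $x\in C(F,G)$. For $p\in C(F,G)$ we have $\phi(p)+\theta\cdot p=\Phi(p,y)+\theta\cdot p$, which is independent of $p$ by stationarity. Hence $C(F,G)=\{x\}$, and there are only finitely many pairs of faces.
\end{proof}

\begin{corollary}[\cite{Robinson,MS,Miyasawa,Berger05}]
Both regrets tend to zero under fictitious play in every two-player zero-sum game and every two-player weighted potential game. The same holds in every $2\times m$ game in which neither player is indifferent between two pure strategies against a pure strategy of the other.
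\end{corollary}
\begin{proof}
In the first two cases $\phi-\Phi=r_2/\lambda$, so Theorem~\ref{th:main}(a) suffices. In the third case Proposition~\ref{pr:classes}(b) applies. A stationary strategy is either pure or makes player 2 indifferent between two columns. There are finitely many such strategies, so we can use Theorem~\ref{th:main}(b).
\end{proof}

Theorem~\ref{th:main} also covers networks that mix cooperation and conflict. Take a polymatrix game on a bipartite graph. Suppose that for each player on the right, the incident games are either all zero-sum or all common-payoff. Players on the left may take part in both kinds. Merge each side into one player by adding utilities. By Propositions~\ref{pr:classes} and~\ref{pr:generic}, fictitious play approaches Nash equilibrium once generic costs are attached to the actions of the players on the left.

\section{Convergence to safe equilibrium}
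\label{se:convergence}
Throughout this section $\epsilon_1=0$. We say that the \emph{opponents do not interact} if $u_1(\sigma)=\sum_{i\geq2}u_{1i}(\sigma_1,\sigma_i)$ and each $u_i$ with $i\geq2$ depends only on $(\sigma_1,\sigma_i)$. This always holds when $n=2$. In this case we define the \emph{merged game} by $x=\sigma_1$, $y=(\rho_i,\tau_i)_{i\geq2}$, and
$$U_1=\sum_{i\geq2}\big[(1-\epsilon_i)u_{1i}(x,\rho_i)+\epsilon_iu_{1i}(x,\tau_i)\big],\qquad
U_2=\sum_{i\geq2}\big[u_i(x,\rho_i)-u_{1i}(x,\tau_i)\big],$$
again omitting types of weight zero. Algorithm~\ref{al:fp} is exactly fictitious play in the merged game. The regret $r_1$ is player 1's error, and $r_2$ is the sum of the errors of the opponents' types.

\begin{theorem}
\label{th:star}
Fix $\epsilon$ with $\epsilon_1=0$. Suppose that the opponents do not interact and that each game $(u_{1i},u_i)$ has shared indifference.
\begin{enumerate}
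\item[(a)] Player 1's error tends to zero in every run of Algorithm~\ref{al:fp}.
\item[(b)] For all $\theta\in\mathbb R^{S_1}$ outside a finite union of affine hyperplanes, the algorithm converges in the game obtained by adding $\theta(s_1)$ to player 1's payoff. Moreover, $\sigma^t_1$ tends to a limit in every run.
\item[(c)] If every $(u_{1i},u_i)$ is strategically zero-sum, the algorithm converges with no perturbation.
\end{enumerate}
\end{theorem}
\begin{proof}
A malicious type plays a zero-sum game with player 1. So the merged game has shared indifference by Proposition~\ref{pr:classes}(a) and (c), and (a) follows from Theorem~\ref{th:main}(a). Adding $\theta(s_1)$ to $u_1$ does not change the responses of the malicious types, so (b) follows from Proposition~\ref{pr:generic} and Theorem~\ref{th:main}(b). In case (c), $\phi-\Phi$ is a combination of the errors of the opponents' types with strictly negative coefficients. It tends to zero by Theorem~\ref{th:main}(a), so each error does too.
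\end{proof}

In particular, we may draw $\theta$ uniformly from $[0,\gamma]^{S_1}$ for any $\gamma>0$. With probability one, the opponents' errors then tend to zero, and player 1's error in the original game is asymptotically at most $\gamma$.

As an example, consider the game of Chicken from~\cite{G22}, shown on the left of Figure~\ref{fi:examples}. The first action is to swerve. The malicious type always goes straight, and the rational type swerves when player 1 swerves with probability below $0.9$. Player 1's gain from swerving is $10\epsilon_2-1$ below this threshold and 9 above it. So if $\epsilon_2\neq0.1$ there are at most three stationary strategies, and the algorithm converges with no perturbation.

\begin{figure}[ht]
\begin{equation*}
\begin{bmatrix}(0,0)&(-1,1)\\(1,-1)&(-10,-10)\end{bmatrix}
\qquad\qquad
\begin{bmatrix}(1,1)&(0,0)\\(0,0)&(1,1)\end{bmatrix}
\end{equation*}
\caption{Chicken (left) and a coordination game (right).}
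\label{fi:examples}
\end{figure}

The game on the right shows that some genericity assumption is needed. Let $\epsilon_2=1/2$ and start from uniform strategies. The two types of player 2 can always choose opposite columns. Then $\sigma^t_2$ stays uniform, and player 1 may choose any sequence of rows. Let player 1 alternate between the rows in blocks, with the ratio of successive block lengths tending to infinity. If a block of the first row ends at time $T$, then $\sigma_1^{3T}$ is close to $(1/3,2/3)$ and $\rho_2^{3T}$ is close to $(2/3,1/3)$. So $\delta^\rho_2$ tends to $2/9$ along these times.

We next consider imperfect information, which was left for future work in~\cite{G22}. We run Algorithm~\ref{al:fp} on the strategic form of a game tree. (With perfect recall, the same averaging can be carried out on the tree itself~\cite{HLS}.) Theorem~\ref{th:star}(b) does not directly give a generic result here, because a perturbation $\theta(s_1)$ need not come from a change in the payoffs at the leaves.

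\begin{theorem}
\label{th:tree}
Fix a finite two-player game tree, with its information sets and chance probabilities, and fix $\epsilon$ with $\epsilon_1=0$. For all vectors of common leaf payoffs outside a closed set of measure zero, Algorithm~\ref{al:fp} converges.
\end{theorem}
\begin{proof}
Let $u$ be the vector of leaf payoffs. For a profile $z=(x,\rho,\tau)$ of the merged game, let $\pi(z)$ be the distribution on leaves induced by $x$ and $\sigma_2=(1-\epsilon_2)\rho+\epsilon_2\tau$. The merged game has shared indifference with $\Phi(z)=u\cdot\pi(z)$.

Call $u$ exceptional if there are stationary profiles $z,z'$ with the same value and $\pi(z)\neq\pi(z')$. The exceptional set is semialgebraic. We use three standard facts~\cite{vdD}. A semialgebraic correspondence with nonempty values has a semialgebraic selection. A semialgebraic map on a nonempty open set is continuously differentiable on some open ball. A semialgebraic set with empty interior has a closure of measure zero.

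Suppose that the exceptional set has an interior point. Then on some open ball we can choose witnesses $z(u),z'(u)$ that are differentiable and have constant carriers. At a stationary profile $(x,y)$, the function $\Phi(\cdot,y)$ is constant on the carrier of $x$, and $\Phi(x,\cdot)$ is constant on the carrier of $y$. So the motion of $z(u)$ contributes nothing to the gradient of $u\cdot\pi(z(u))$, and this gradient is $\pi(z(u))$. The same holds for $z'(u)$. Differentiating the identity $u\cdot\pi(z(u))=u\cdot\pi(z'(u))$ gives $\pi(z(u))=\pi(z'(u))$, a contradiction. Hence the exceptional set has a closure of measure zero.

Let $u$ be nonexceptional. We verify the hypothesis of Theorem~\ref{th:main}(c). Take stationary profiles $(x,\rho,\tau)$ and $(x',\rho',\tau')$ with the same value. They induce the same distribution on leaves, so they reach each node $h$ with the same probability $P(h)$. Write $P(h)=p(h)\,x[h]\,\sigma_2[h]$, where the factors are the probabilities that the choices of chance, player 1, and player 2 are consistent with the path to $h$.

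If the parent $g$ of $h$ has $P(g)>0$, then $x[h]=x'[h]$. This follows by induction from the root, since $x[h]=x[g]P(h)/P(g)$ when player 1 moves at $g$, and $x[h]=x[g]$ otherwise. Now take a leaf $\ell$ with $p(\ell)\sigma_2[\ell]>0$. If $P(\ell)>0$, then $x[\ell]=x'[\ell]$. Otherwise let $h$ be the first node on the path to $\ell$ with $P(h)=0$. Then $x'[h]=x[h]=0$, and again $x[\ell]=x'[\ell]$.

It follows that each of $\rho$ and $\tau$ gives the same expected payoff against $x'$ as against $x$. In particular,
$$\max_\xi u_2(x,\xi)=u_2(x,\rho)=u_2(x',\rho)\leq\max_\xi u_2(x',\xi).$$
Exchanging the two profiles gives the reverse inequality, so $\rho$ is a best response to $x'$. The same argument with minima shows that $\tau$ minimizes the payoff against $x'$. Theorem~\ref{th:main}(c) now applies.
\end{proof}

Even without shared indifference, the algorithm protects player 1 in the worst case.

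\begin{theorem}
\label{th:all}
Consider any two-player strategic-form game with $\epsilon_1=0$ and $\epsilon_2>0$. Let $v^*$ be player 1's maximin value, and let $M$ be player 1's largest payoff. Every run of Algorithm~\ref{al:fp} satisfies
\begin{equation}
\label{eq:safety}
\liminf_{t\to\infty}\ \min_{\xi\in\Sigma_2}u_1(\sigma^t_1,\xi)\ \geq\ v^*-\frac{1-\epsilon_2}{\epsilon_2}(M-v^*).
\end{equation}
Suppose also that some pure strategy $j$ of player 2 is the unique best response to every maximin strategy of player 1, as is the case in almost every game. Then there is an $\bar\epsilon<1$, depending on the game, such that the algorithm converges whenever $\epsilon_2\geq\bar\epsilon$.
\end{theorem}
\begin{proof}
The case $\epsilon_2=1$ is Robinson's theorem, so let $\epsilon_2<1$. Take a complete path $(x,\rho,\tau)$ of the merged game, with responses $(b_1,b_\rho,b_\tau)$. Put $\psi=\max_\xi u_1(\xi,\sigma_2)$ and $\mu=\min_\xi u_1(x,\xi)$. The argument for~\eqref{eq:envelope} gives
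$$\dot\psi=(1-\epsilon_2)u_1(b_1,b_\rho)+\epsilon_2u_1(b_1,b_\tau)-\psi,\qquad \dot\mu=u_1(b_1,b_\tau)-\mu.$$
So $H=\psi-\epsilon_2\mu$ satisfies $\dot H=(1-\epsilon_2)u_1(b_1,b_\rho)-H$. Since $H$ is bounded on $\mathbb R$, it follows that $H\leq(1-\epsilon_2)M$. As $\psi\geq v^*$, the value $\mu$ is at all times at least the right side of~\eqref{eq:safety}. Lemma~\ref{le:limit} now gives~\eqref{eq:safety}.

Under the additional hypothesis, compactness shows that for $\epsilon_2$ close to 1, strategy $j$ is the unique best response to every $x$ whose worst-case payoff is at least the right side of~\eqref{eq:safety}. Then $b_\rho=j$ on every complete path, and $\rho=j$ by~\eqref{eq:average}. The quantity $G=H-(1-\epsilon_2)u_1(x,j)$ is bounded and satisfies $\dot G=-G$, so it is zero. But $G=\delta^\rho_1+\epsilon_2\delta^\tau_2$. So all errors vanish on complete paths, and hence at all limit points.

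Finally, for almost every $u_1$ the maximin strategy is unique~\cite{BKS}, and for almost every $u_2$ the best response to a given strategy is unique.
\end{proof}

The bound~\eqref{eq:safety} is tight. Let $w$ denote its right side, give player 1 the rows $(v^*,v^*)$ and $(M,w)$, and let the first column be dominant for player 2. Playing the second row is then part of a safe equilibrium, and a run started there can remain there.

\section{Cycling}
\label{se:cycling}
We now complete the classification for common payoffs. All our counterexamples come from one system of four agents. Two of them choose $a,b\in[-1,1]$ to maximize
$$Q(a,b,c,d)=10ab-11ad-11bc,$$
and the other two choose $c,d\in[-1,1]$ to minimize it. The maximizers want to match each other, and each is pursued by one minimizer. The next lemma shows that they flee together in oscillations of geometrically growing length. In it, $A_t$ and $B_t$ are the cumulative actions of the maximizers, and $\alpha_t$ and $\beta_t$ are their cumulative incentives.

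\begin{lemma}
\label{le:cycle}
Let $\eta=10^{-4}$. Suppose that
$$A_{t+1}=A_t+a_t,\quad B_{t+1}=B_t+b_t,\quad \alpha_{t+1}=\alpha_t+10b_t-11d_t,\quad \beta_{t+1}=\beta_t+10a_t-11c_t.$$
Here $a_t,b_t,c_t,d_t\in[-1,1]$ equal the signs of $\alpha_t,\beta_t,B_t,A_t$ respectively, whenever the corresponding quantity exceeds $\eta(t+1)$ in absolute value. Call a time $t$ \emph{good} if, possibly after negating all the sequences, $E=\min(\alpha_t,\beta_t)$ satisfies
$$E\geq\max(10^5,t+1),\qquad \eta(t+1)<A_t,B_t\leq E,\qquad |\alpha_t-\beta_t|\leq\frac E2,\qquad |A_t-B_t|\leq\frac E{20}.$$
If time 0 is good, then $|\alpha_t|+|A_t|\geq0.08(t+1)$ for all $t$.
\end{lemma}
\begin{proof}
We follow the system through four stages, from a good time to a later good time. Put $\kappa=E/1000\geq100$. The bounds below on the lengths of the stages keep $t+1\leq6E$, so the threshold $\eta(t+1)$ stays below $\kappa$.

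\emph{Stage 1.} For $\lceil E-\kappa\rceil\leq E$ steps we have $a=b=c=d=1$. In each step $\alpha,\beta$ fall by 1 and $A,B$ rise by 1. At the end, $A,B\geq0.999E$ and $\alpha,\beta\leq E/2+\kappa$.

\emph{Stage 2.} This stage lasts until $\alpha,\beta<-\kappa$. While $c=d=1$, each step lowers $\alpha,\beta$ by at least 1 and lowers $A,B$ by at most 1. So the stage takes at most $E/2+2\kappa+1\leq0.503E$ steps. Throughout it $A,B\geq0.496E$, which keeps $c=d=1$.

In this stage each step changes $A-B$ by $a-b$, and changes $\alpha-\beta$ by $-10(a-b)$. If $\alpha-\beta>2\kappa$, then $\alpha>\kappa$ or $\beta<-\kappa$, so $a\geq b$ and $\alpha-\beta$ does not increase. The symmetric statement holds if $\alpha-\beta<-2\kappa$. One step changes $\alpha-\beta$ by at most $20\leq\kappa$. Hence $\alpha-\beta$ stays in the convex hull of its starting value and $[-3\kappa,3\kappa]$, and its net change is at most $0.503E$. At the end of the stage,
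$$|\alpha-\beta|\leq E/2,\qquad |A-B|\leq0.101E,\qquad 0.496E\leq F\leq2.503E,$$
where $F$ denotes the current value of $\min(A,B)$.

\emph{Stage 3.} For $\lceil F-\kappa\rceil\leq2.503E$ steps we have $a=b=-1$ and $c=d=1$. In each step $\alpha,\beta$ fall by 21 and $A,B$ fall by 1. At the end, $\alpha,\beta\leq-10E$ and $0<A,B\leq\kappa+0.101E$.

\emph{Stage 4.} This stage lasts until $A,B<-\kappa$. While $a=b=-1$, each step lowers $A,B$ by 1 and raises $\alpha,\beta$ by at most 1. So the stage takes at most $0.101E+2\kappa+1\leq0.104E$ steps. Throughout it $\alpha,\beta\leq-9E$, which keeps $a=b=-1$. The difference $A-B$ is unchanged, and $\alpha-\beta$ changes by at most 22 per step.

At the end of Stage 4 we have
$$\min(-\alpha,-\beta)\geq9E,\quad t+1\leq6E,\quad \kappa<-A,-B\leq0.104E,\quad |\alpha-\beta|\leq3E,\quad |A-B|\leq0.101E.$$
So this time is good, with signs reversed. In Stage 1 the sum $\alpha+A$ is constant and at least $E$. In Stage 2 we have $A\geq0.496E$. In Stage 3 the difference $A-\alpha$ increases from at least $F$, and in Stage 4 we have $|\alpha|\geq9E$. Thus $|\alpha|+|A|\geq0.496E\geq0.08(t+1)$ in all four stages, and the lemma follows by induction.
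\end{proof}

\begin{theorem}
\label{th:dichotomy}
Fix $n\geq2$ and $\epsilon\in[0,1]^n$, with $\epsilon_1=0$ if $n\geq3$.
\begin{enumerate}
\item[(a)] Suppose that $n=2$ and some $\epsilon_i\in\{0,1\}$, or that $n\geq3$ and $\epsilon=0$. Then for any finite strategy sets, Algorithm~\ref{al:fp} converges in almost every common-payoff game.
\item[(b)] For every other $\epsilon$, there is a nonempty open set of common-payoff games, with at most six pure strategies per player, in which the following holds. Every run that starts at or sufficiently near the uniform strategies stays bounded away from the set of $\epsilon$-safe equilibria.
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove (a). For $n=2$, we may exchange the players so that $\epsilon_1\in\{0,1\}$. Replacing the common payoff $u$ by $-u$ and each $\epsilon_i$ by $1-\epsilon_i$ only exchanges the names of the types. So we may assume $\epsilon_1=0$, and Theorem~\ref{th:tree} applies. For $\epsilon=0$ we use the argument of Monderer and Shapley~\cite{MS}. If $R_t$ is the total error at time $t$, then $u(\sigma^{t})-u(\sigma^{t-1})=R_{t-1}/(t+1)+O(t^{-2})$. Thus $\sum_tR_t/t<\infty$, and since $|R_t-R_{t-1}|=O(1/t)$ we get $R_t\to0$.

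For (b), denote the rational and malicious types of player $i$ by $(i,+1)$ and $(i,-1)$, so that type $(i,k)$ maximizes $ku$. We assign the four roles $a,b,c,d$ to types of positive weight, and choose a sign $\omega$, as follows.
\begin{itemize}
\item If $n=2$, assign $a,b,c,d$ to $(1,+1),(2,+1),(1,-1),(2,-1)$ respectively, and let $\omega=1$.
\item If there are distinct $i,j\geq2$ with $\epsilon_i>0$ and $\epsilon_j<1$, assign $a$ to $(1,+1)$, $b$ to $(j,+1)$, and both $c$ and $d$ to $(i,-1)$. Let $\omega=1$.
\item Otherwise $n\geq3$ and $\epsilon_2=\cdots=\epsilon_n=1$. Assign $a$ to $(2,-1)$, $b$ to $(3,-1)$, and both $c$ and $d$ to $(1,+1)$. Let $\omega=-1$.
\end{itemize}
In each case, the two roles in any term of $Q$ belong to different players.

Player $i$ has a pure strategy $(k,w)$ for each $k\in\{+1,-1\}$ and each assignment $w$ of signs to the roles of type $(i,k)$. (If that type has no roles or has weight zero, there is one such strategy.) We call $k$ the \emph{label} of the strategy. Each player also has one strategy $o$ with label 0, which serves only to set the initial conditions. This gives at most six strategies. For a role $r$ held by a type $(i,k)$ of weight $p$, define a function on $S_i$ by
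$$f_r(k,w)=\frac{w_r}{p},\qquad f_r(-k,w')=0,\qquad
f_r(o)=\begin{cases}2\cdot10^4\,|S_i|&\mbox{if }r\in\{a,b\},\\0&\mbox{if }r\in\{c,d\}.\end{cases}$$
Let $L$ be the sum of the labels of the chosen strategies, and define the common payoff
$$u=\omega\,Q(f_a,f_b,f_c,f_d)+KL.$$
Each product in $Q$ involves two different players. So the same formula gives the expected payoff of a mixed profile $\sigma$, with $f_r$ replaced by its expectation $f_r(\sigma)$. We claim that for large $K$ the conclusion holds in every common-payoff game whose entries differ from those of $u$ by less than $\eta$.

For large $K$, every optimal response of type $(i,k)$ in such a game uses only strategies with label $k$. So when all types respond to a profile $\sigma$, the value of $f_r$ at the combined response is the expectation of $w_r$, which lies in $[-1,1]$. Define the \emph{scores} of the roles $a,b,c,d$ at $\sigma$ to be
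$$\alpha(\sigma)=10f_b(\sigma)-11f_d(\sigma),\qquad \beta(\sigma)=10f_a(\sigma)-11f_c(\sigma),\qquad f_b(\sigma),\qquad f_a(\sigma).$$
Under $u$, switching $w_r$ to the sign of its score improves the objective of the type holding $r$ by at least twice the absolute value of the score. The perturbation changes this gain by less than $2\eta$. So whenever a score exceeds $\eta$ in absolute value, every optimal response sets $w_r$ to its sign.

It follows that the sequences $A_t,B_t,\alpha_t,\beta_t$ obtained by multiplying $f_a(\sigma^t),f_b(\sigma^t),\alpha(\sigma^t),\beta(\sigma^t)$ by $t+1$ satisfy the recurrences and sign rules of Lemma~\ref{le:cycle}. The uniform initialization gives $A_0=B_0=2\cdot10^4$ and $\alpha_0=\beta_0=2\cdot10^5$. So time 0 is good, for this and all nearby initializations. Therefore
$$|\alpha(\sigma^t)|+|f_a(\sigma^t)|\geq0.08\quad\mbox{for all }t.$$

Now let $\sigma$ be an $\epsilon$-safe equilibrium. It is a combined response to itself, so each $f_r(\sigma)$ lies in $[-1,1]$ and obeys the sign rule. If $f_a>\eta$, then $f_d=1$, so $\alpha\leq-1$ and $f_a=-1$, a contradiction. Similarly $f_a<-\eta$ is impossible. Thus $|f_a|\leq\eta$, and the sign rule for role $a$ then forces $|\alpha|\leq\eta$. So the Lipschitz function $|\alpha|+|f_a|$ is at most $2\eta$ at every safe equilibrium and at least $0.08$ along the run. This proves (b).
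\end{proof}

\section{Conclusion}
We gave conditions under which fictitious play computes a safe equilibrium. They come from a single property, shared indifference, which accounts for convergence in two-player zero-sum games, two-player weighted potential games, and $2\times m$ games without ties, and which is preserved when opponents are combined. A rational agent facing noninteracting opponents in such games can therefore assign them any probabilities of malice and, generically, keep the convergence guarantee. For common-payoff games we determined all parameter values that give generic convergence. Uncertainty about one of two players is harmless, while uncertainty about both can make the algorithm cycle forever.

Our convergence results are asymptotic. Fictitious play can already be exponentially slow in common-payoff games with $\epsilon=0$~\cite{PPSC}, so a polynomial bound would require further assumptions or a different algorithm. It also remains open whether shared indifference is necessary for an opponent to preserve generic convergence when combined with every zero-sum opponent.

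\begin{thebibliography}{99}
\small

\bibitem{APSY} I.~Anagnostides, I.~Panageas, T.~Sandholm, and J.~Yan. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.

\bibitem{BP} J.~P. Bailey and G.~Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. In \emph{AAMAS}, 2019.

\bibitem{BHS} M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM Journal on Control and Optimization}, 44(1), 2005.

\bibitem{Berger05} U.~Berger. Fictitious play in $2\times n$ games. \emph{Journal of Economic Theory}, 120(2), 2005.

\bibitem{Berger07} U.~Berger. Brown's original fictitious play. \emph{Journal of Economic Theory}, 135(1), 2007.

\bibitem{BCCH} M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

\bibitem{BZ} L.~E. Blume and W.~R. Zame. The algebraic geometry of perfect and sequential equilibrium. \emph{Econometrica}, 62(4), 1994.

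\bibitem{BKS} H.~F. Bohnenblust, S.~Karlin, and L.~S. Shapley. Solutions of discrete, two-person games. In \emph{Contributions to the Theory of Games I}. Princeton University Press, 1950.

\bibitem{Brown} G.~W. Brown. Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}. Wiley, 1951.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{EV} C.~Ewerhart and K.~Valkanova. Fictitious play in networks. \emph{Games and Economic Behavior}, 123, 2020.

\bibitem{G22} S.~Ganzfried. Safe equilibrium. arXiv:2201.04266, 2022.

\bibitem{Harris} C.~Harris. On the rate of convergence of continuous-time fictitious play. \emph{Games and Economic Behavior}, 22(2), 1998.

\bibitem{HLS} J.~Heinrich, M.~Lanctot, and D.~Silver. Fictitious self-play in extensive-form games. In \emph{ICML}, 2015.

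\bibitem{Hofbauer96} J.~Hofbauer. Evolutionary dynamics for bimatrix games: A Hamiltonian system? \emph{Journal of Mathematical Biology}, 34, 1996.

\bibitem{HS} J.~Hofbauer and S.~Sorin. Best response dynamics for continuous zero-sum games. \emph{Discrete and Continuous Dynamical Systems B}, 6(1), 2006.

\bibitem{KW} D.~M. Kreps and R.~Wilson. Sequential equilibria. \emph{Econometrica}, 50(4), 1982.

\bibitem{LMZ} H.~Liang, S.~Mohammadi, and K.~Zhang. Fictitious play when agents are not expected-utility maximizers: A geometric analysis in 2-action games. arXiv:2611.17286, 2026.

\bibitem{MSw} L.~M. Marx and J.~M. Swinkels. Order independence for iterated weak dominance. \emph{Games and Economic Behavior}, 18(2), 1997.

\bibitem{Miyasawa} K.~Miyasawa. On the convergence of the learning process in a $2\times2$ non-zero-sum two-person game. Research Memorandum 33, Econometric Research Program, Princeton University, 1961.

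\bibitem{MS} D.~Monderer and L.~S. Shapley. Fictitious play property for games with identical interests. \emph{Journal of Economic Theory}, 68(1), 1996.

\bibitem{PPSC} I.~Panageas, N.~Patris, S.~Skoulakis, and V.~Cevher. Exponential lower bounds for fictitious play in potential games. In \emph{NeurIPS}, 2023.

\bibitem{Robinson} J.~Robinson. An iterative method of solving a game. \emph{Annals of Mathematics}, 54(2), 1951.

\bibitem{Rusz} A.~Ruszczy\'nski. Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization. \emph{Optimization Letters}, 14, 2020.

\bibitem{Sela} A.~Sela. Fictitious play in `one-against-all' multi-player games. \emph{Economic Theory}, 14(3), 1999.

\bibitem{Shapley} L.~S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}. Princeton University Press, 1964.

\end{thebibliography}

\end{document}
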